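\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\sincronia}{\texttt{Sincronia}}

\begin{document}

\title{Distribution-independent performance bounds for stochastic coflow scheduling against order-based policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preemptive coflow scheduling when flow volumes are random and are learned only as flows complete. The objective is the expected weighted sum of coflow completion times. The benchmark is the best order-based policy, meaning the best policy whose completion order on each of the $L$ ports does not depend on the volumes. For independent volumes, Brun and Prabhu obtained the ratio $4(1+\sqrt L\,\sigma_{max}/\mu_{min})$ by running \sincronia{} on expected volumes. We give a nonanticipative policy with ratio $4$ for every joint distribution with finite means. It shares ports between flows, using rates obtained from a fractional order through a linear complementarity problem. It can be computed in polynomial time when the distribution is a list of scenarios, and in randomized polynomial time, with ratio $4+\varepsilon$, when the volumes are independent with listed finite supports. For these two kinds of input, an extension attains the same ratios against a larger class of policies that contains round robin. We also show that the factor $\sqrt L$ cannot be removed for the policy of Brun and Prabhu.
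\end{abstract}

\section{Introduction}
\label{sec:intro}

A communication stage of a data-parallel application consists of many transfers, and the application resumes only when all of them have ended. Chowdhury and Stoica \cite{CS} called such a set of flows a coflow. The coflow scheduling problem asks how to divide the port capacities of a data centre network among the flows so as to minimize the weighted sum of coflow completion times (CCT).

When volumes are known, approximation within $2-\varepsilon$ is NP-hard \cite{SS}. \sincronia{} \cite{Sincronia} achieves ratio $4$ with a priority order (see also \cite{SG}). In the slotted model this was improved to $3.415$ \cite{RS} and recently to $2.77$ \cite{Cher}, and $2+\varepsilon$ is achievable when rates are divisible \cite{CKPYY,LLM}. When nothing is known about the volumes, the guarantees grow with the largest number $p$ of flows in a coflow. The ratio $8p$ of \cite{BNV} was reduced to $O(\log p)$ by Lindermayr, Liu and Megow \cite{LLM}. Both of these bounds are relative to the clairvoyant optimum.

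In the stochastic setting, the scheduler knows the distribution of the volumes. Mao, Aggarwal and Chiang \cite{MAC} treated the non-preemptive case, with a ratio that grows with the number $L$ of ports and with the variability of the volumes. The work closest to ours is that of Brun and Prabhu \cite{BP} on the preemptive case. They run \sincronia{} on expected volumes and compare it with the best order-based policy. Their main theorem gives the ratio $4\alpha$, where $\alpha\geq1$ compares the expected maximum of port loads with the maximum of their expectations. For independent volumes they show that $\alpha\leq1+\sqrt L\,\sigma_{max}/\mu_{min}$. Here $\sigma_{max}$ is the largest standard deviation, and $\mu_{min}$ the smallest positive mean, of the processing time of a coflow on a port. Their bounds for gamma and normal distributions still grow as $\log L$ and $\sqrt{\log L}$. They also ask for policies that use attained service, and for guarantees against a class of policies large enough to contain round robin.

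\subsection{Contributions}

We remove both the factor $\alpha$ and the independence assumption. For every joint distribution with finite means, we construct a nonanticipative policy whose expected cost is at most $4$ times that of the best order-based policy (Theorem~\ref{thm:main}). This is the ratio that \cite{BP} gives for deterministic volumes. The policy is computable in polynomial time from a list of scenarios, such as records of past executions. The ratio $4+\varepsilon$ is obtained in randomized polynomial time for independent volumes with listed finite supports, and also under suitable sample access (Theorem~\ref{thm:compute}).

We then let the rates depend on attained service. For finitely supported volumes, this gives the same ratios against a class that contains all order-based policies and every weighted round-robin policy (Theorem~\ref{thm:rank}). Finally, we show that the policy of \cite{BP} can be off by a factor $\sqrt L/20$ even when $\sigma_{max}=\mu_{min}$ (Proposition~\ref{prop:lower}). A sharper analysis of that policy therefore could not give a constant ratio.

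Two restrictions should be kept in mind. First, we take ``order-based'' to mean that completion orders on the ports do not depend on the volumes. This is the property on which the analysis of \cite{BP} rests, and not every greedy priority policy has it (Remark~\ref{rem:scope}). We claim no bound against arbitrary nonanticipative policies. Second, our policy may serve several flows on a port at once. We obtain ratio $4$ with a plain priority order only against policies that complete all coflows in one fixed order (Proposition~\ref{prop:static}).

Our relaxation uses linear ordering variables \cite{Potts}, which were applied to deterministic coflows in \cite{SG}. The new step is to execute a fractional order directly, without rounding it and without knowing the volumes. On one port, the rates that do this are a variant of a maximal lottery \cite{Fishburn}, that is, of an optimal strategy in a symmetric zero-sum game. On several ports they play the role that fractional stable matchings \cite{AF} play for integral orders. Stable matchings were used for deterministic coflows in \cite{Cher}.

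\subsection{Organization}

Section~\ref{sec:model} defines the model and the benchmark. Section~\ref{sec:policy} presents the policy and proves the ratio $4$, and Section~\ref{sec:compute} explains how to compute it. Section~\ref{sec:rank} enlarges the benchmark. Section~\ref{sec:priority} contains the two results on priority policies, and Section~\ref{sec:conclusion} lists open questions.

\section{Stochastic coflow scheduling}
\label{sec:model}

The coflows $\cC=\{1,\ldots,n\}$ are available at time $0$. Coflow $k$ has a weight $w_k>0$ and a nonempty set $F_k$ of flows. These sets are disjoint, their union is $F$, and $N=|F|$. The network is a big switch with a set $\cL$ of $L$ ports, and port $\ell$ has capacity $b_\ell>0$. We write $\cL_f$ for the set formed by the ingress port and the egress port of flow $f$, and $F^\ell$ for the set of flows that use port $\ell$.

Flow $f$ has a random volume $V_f>0$ with finite mean $\mu_f$. Unless stated otherwise, the joint law of $V=(V_f)_{f\in F}$ is arbitrary. A policy assigns rates $r_f(t)\geq0$ to the unfinished flows, subject to
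\begin{equation}
\sum_{f\in F^\ell}r_f(t)\leq b_\ell\qquad\text{for all }\ell\in\cL\text{ and }t\geq0.
\label{eq:capacity}
\end{equation}
Flow $f$ completes at the first time $c_f$ at which $\int_0^{c_f}r_f(t)\,dt=V_f$, and its rate is zero afterwards. Coflow $k$ completes at time $C_k=\max_{f\in F_k}c_f$. The \emph{cost} of a policy is $\sum_kw_k\E[C_k]$. A policy is \emph{nonanticipative} if its rates depend only on the input and on the service and completions observed so far.

We call a policy \emph{order-based} if each port $\ell$ has a linear order $\prec_\ell$ on $F^\ell$, not depending on the volumes, such that almost surely
\begin{equation}
c_g\leq C_k\qquad\text{whenever }f\in F_k\cap F^\ell\text{ and }g\prec_\ell f.
\label{eq:order}
\end{equation}
Different ports may use unrelated orders. Condition \eqref{eq:order} holds if the flows complete in a fixed order on each port, which is the property stated in \cite[Section 2]{BP}. It also holds if only the coflows complete in a fixed order, either on each port or globally as in \cite[Appendix A]{BP}. We denote the class of order-based policies by $\cR$, and the infimum of their costs by $C^{OPT}$.

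\begin{remark}
\label{rem:scope}
A greedy priority policy can let a flow overtake a higher-priority flow that is blocked on its other port. Such a policy need not belong to $\cR$, and the lower bound of \cite{BP} does not cover it either. For example, take unit capacities and three single-flow coflows, in decreasing priority, on the port pairs $(1,1')$, $(2,1')$ and $(2,2')$. The first two volumes are $1/2$ and $1$. The third is $1/2$ with probability $3/4$ and $5/2$ otherwise, so its mean is $1$. Under the greedy allocation, $\E[C_2]+\E[C_3]=3/2+5/4<3$. The inequality of \cite[Theorem 1]{BP} on port $2$ would require this sum to be at least $3$.
\end{remark}

\section{Rate allocation with fractional orders as inputs}
\label{sec:policy}

Section~\ref{sec:relax} bounds $C^{OPT}$ from below by a convex program over fractional orders. Section~\ref{sec:rates} associates feasible rates with any fractional order. Section~\ref{sec:guarantee} bounds the resulting completion times for each realization of the volumes.

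\subsection{Convex relaxation}
\label{sec:relax}

A \emph{fractional order} is a family $x=(x^\ell_{gf})$, indexed by $\ell\in\cL$ and $g,f\in F^\ell$, such that
\begin{equation}
x^\ell_{gf}\geq0,\qquad x^\ell_{ff}=1,\qquad x^\ell_{gf}+x^\ell_{fg}=1\quad(g\neq f).
\label{eq:X}
\end{equation}
The number $x^\ell_{gf}$ is the extent to which $g$ precedes $f$ on port $\ell$. No transitivity is required. Let $X$ be the polytope of fractional orders, and define
\[
T_{\ell,f}(x)=\frac1{b_\ell}\sum_{g\in F^\ell}x^\ell_{gf}V_g,
\qquad
\Phi(x)=\sum_{k\in\cC}w_k\,\E\Big[\max_{f\in F_k,\ \ell\in\cL_f}T_{\ell,f}(x)\Big].
\]
The function $\Phi$ is convex. It is Lipschitz because the means are finite, so it attains its minimum $\Phi^*$ on $X$. The maximum is kept inside the expectation; exchanging the two is the source of the factor $\alpha$ in \cite{BP}.

\begin{lemma}
\label{lem:relax}
$\Phi^*\leq C^{OPT}$.
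\end{lemma}
\begin{proof}
Given a policy in $\cR$, set $x^\ell_{gf}=1$ if $g\preceq_\ell f$, and $x^\ell_{gf}=0$ otherwise. Let $f\in F_k$ and $\ell\in\cL_f$. By \eqref{eq:order}, port $\ell$ has carried every flow $g\preceq_\ell f$ in full by time $C_k$. Hence $C_k\geq T_{\ell,f}(x)$ almost surely, and the cost of the policy is at least $\Phi(x)$.
\end{proof}

\subsection{Fractional-order policy}
\label{sec:rates}

Fix $x\in X$ and a nonempty set $A$ of unfinished flows. For $r\in\mathbb R^A$ and $f\in A$, let
\[
D_f(r)=\sum_{\ell\in\cL_f}\frac1{b_\ell}\sum_{g\in A\cap F^\ell}x^\ell_{gf}\,r_g .
\]
This is the speed at which the rates $r$ clear the work counted in $\sum_{\ell\in\cL_f}T_{\ell,f}(x)$. It does not involve the volumes. The next lemma shows that all these speeds can be made at least $1/2$ simultaneously.

\begin{lemma}
\label{lem:rates}
There is a vector $r\in\mathbb R^A$ such that
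\begin{equation}
r_f\geq0,\qquad D_f(r)\geq\tfrac12,\qquad r_f\big(D_f(r)-\tfrac12\big)=0\qquad\text{for all }f\in A.
\label{eq:lcp}
\end{equation}
Every such vector satisfies the capacity constraints \eqref{eq:capacity}. For rational data, one can be computed in polynomial time.
\end{lemma}
\begin{proof}
\emph{Existence.} Let $\bar b=\max_\ell b_\ell$. The map with coordinates
\[
r\longmapsto\min\big\{\bar b,\ \max\{0,\ r_f+\tfrac12-D_f(r)\}\big\}
\]
is continuous from $[0,\bar b]^A$ to itself. By Brouwer's theorem it has a fixed point $r$. If $r_f=\bar b$, then $x^\ell_{ff}=1$ gives $D_f(r)\geq1$, so coordinate $f$ of the image is less than $\bar b$, a contradiction. Therefore $r_f=\max\{0,r_f+\frac12-D_f(r)\}$ for all $f\in A$, which is equivalent to \eqref{eq:lcp}.

\emph{Feasibility.} Fix a port $\ell$, and write $A^\ell=A\cap F^\ell$ and $R_\ell=\sum_{f\in A^\ell}r_f$. By \eqref{eq:X}, every real vector $r$ satisfies
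\begin{equation}
\sum_{f,g\in A^\ell}x^\ell_{gf}\,r_gr_f=\frac12\Big(R_\ell^2+\sum_{f\in A^\ell}r_f^2\Big).
\label{eq:identity}
\end{equation}
If $r$ satisfies \eqref{eq:lcp}, then
\[
\frac{R_\ell^2}{2b_\ell}
\leq\sum_{f\in A^\ell}r_f\cdot\frac1{b_\ell}\sum_{g\in A^\ell}x^\ell_{gf}r_g
\leq\sum_{f\in A^\ell}r_fD_f(r)
=\frac{R_\ell}2 .
\]
The first step uses \eqref{eq:identity}. The second holds because the other terms of $D_f(r)$ are nonnegative, and the third is the last condition in \eqref{eq:lcp}. Thus $R_\ell\leq b_\ell$.

\emph{Computation.} Minimize $\sum_{f\in A}r_f(D_f(r)-\frac12)$ subject to $r_f\geq0$ and $D_f(r)\geq\frac12$ for all $f\in A$. The minimum is $0$, and the minimizers are exactly the solutions of \eqref{eq:lcp}. The quadratic part of the objective is the sum over $\ell$ of \eqref{eq:identity} divided by $b_\ell$, so the objective is convex. A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time \cite{KTK}.
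\end{proof}

System \eqref{eq:lcp} is a monotone linear complementarity problem, and the arguments for existence and computation are standard \cite{CPS}. Identity \eqref{eq:identity} is the one behind the parallel inequalities \cite{Queyranne}, applied here to rates. Algorithm~\ref{alg:policy} states the resulting policy.

\begin{algorithm}
\caption{Fractional-order policy with input $x\in X$}
\label{alg:policy}
\begin{algorithmic}[1]
\State $A\gets F$
\While{$A\neq\emptyset$}
\State compute a solution $r$ of \eqref{eq:lcp} for the set $A$
\State raise the rates of the flows in $A$, one at a time, as far as \eqref{eq:capacity} allows
\State transmit at these rates until a flow completes
\State remove the completed flows from $A$
\EndWhile
\end{algorithmic}
\end{algorithm}

The policy is nonanticipative and changes its rates only when a flow completes. Line 4 makes it work-conserving and is not needed for the guarantee. Since $D_f(r)\geq1/2$, some rate is positive in each iteration, so every flow completes in finite time.

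\subsection{Performance guarantees for the fractional-order policy}
\label{sec:guarantee}

\begin{theorem}
\label{thm:pathwise}
For every $x\in X$ and every realization of the volumes, Algorithm~\ref{alg:policy} satisfies
\[
c_f\leq2\sum_{\ell\in\cL_f}T_{\ell,f}(x)\qquad\text{for all }f\in F.
\]
\end{theorem}
\begin{proof}
Flow $f$ belongs to $A$ at every time $t<c_f$, and raising rates cannot decrease $D_f$. Hence
\[
\frac12\leq\sum_{\ell\in\cL_f}\frac1{b_\ell}\sum_{g\in F^\ell}x^\ell_{gf}\,r_g(t)\qquad\text{for all }t<c_f .
\]
Integrate over $[0,c_f)$ and use $\int_0^{c_f}r_g(t)\,dt\leq V_g$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let the volumes have any joint distribution with finite means. The cost of Algorithm~\ref{alg:policy} with input $x\in X$ is at most $4\Phi(x)$. In particular, if $x$ minimizes $\Phi$, then
\[
\sum_{k\in\cC}w_k\E[C_k]\leq4\,C^{OPT}.
\]
\end{theorem}
\begin{proof}
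Each flow uses two ports, so Theorem~\ref{thm:pathwise} gives
\[
C_k\leq4\max_{f\in F_k,\ \ell\in\cL_f}T_{\ell,f}(x).
\]
Multiplying by $w_k$, taking expectations and summing over $k$ proves the first claim. The second follows from Lemma~\ref{lem:relax}.
\end{proof}

\begin{remark}
If each flow uses at most $d$ ports or links, the same proof gives the ratio $2d$. For $d=1$, which is the concurrent open shop, the ratio is $2$. No polynomial-time algorithm achieves a smaller constant there unless $\mathrm P=\mathrm{NP}$. Indeed, every schedule of deterministic volumes is order-based, and the deterministic problem is NP-hard to approximate within $2-\varepsilon$ for every $\varepsilon>0$ \cite{SS}.
\end{remark}

\section{Computing the fractional order}
\label{sec:compute}

It remains to minimize $\Phi$. This is done once, before transmission starts. We assume that all data and samples are rational numbers of polynomial encoding length, and we count drawing a sample as one step.

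\begin{theorem}
\label{thm:compute}
If the law of $V$ is given as a list of scenarios with their probabilities, then a minimizer of $\Phi$, and hence a policy of cost at most $4\,C^{OPT}$, can be computed in polynomial time.

Let $0<\varepsilon\leq1$. In each case below, a randomized algorithm computes a fractional order for which the cost of Algorithm~\ref{alg:policy}, averaged over the random choices, is at most $(4+\varepsilon)C^{OPT}$.
\begin{enumerate}
\item[(a)] The volumes are independent, and each has a finite support listed with its probabilities.
\item[(b)] The means are known, and for each flow $g$ one can sample $V$ from the size-biased law $(V_g/\mu_g)\,d\mathbb P$.
\item[(c)] The means are known, one can sample $V$, and a bound $\eta$ on the coefficients of variation of the volumes is known.
\end{enumerate}
The running time is polynomial in the input size and $1/\varepsilon$, and in case (c) also in $\eta$.
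\end{theorem}

We state the sampling step in a form that will be used again in Section~\ref{sec:rank}. Let $I$ be a finite index set, partitioned into blocks. Let the blocks be divided into groups $\mathcal B_1,\ldots,\mathcal B_n$ of at most $2N$ blocks each. For $e\in I$, let $\xi_e\geq0$ be a polynomial-time computable function of $V$ with known finite mean $m_e$. On an explicitly given nonempty rational polytope $Y\subseteq[0,1]^I$, consider
\begin{equation}
\Psi(x)=\sum_{k=1}^n\E\Big[\max_{B\in\mathcal B_k}\sum_{e\in B}\xi_ex_e\Big].
\label{eq:Psi}
\end{equation}

\begin{lemma}
\label{lem:sgd}
Assume one of the following.
\begin{enumerate}
\item[(i)] For each $e$ with $m_e>0$, one can sample $V$ from the law $(\xi_e/m_e)\,d\mathbb P$. In this case set $\kappa=1$.
\item[(ii)] One can sample $V$, and a number $\kappa\geq1$ with $\E[\xi_e^2]\leq\kappa m_e^2$ for all $e$ is known.
\end{enumerate}
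Then a random point $\bar x\in Y$ with $\E[\Psi(\bar x)]\leq(1+\varepsilon)\min_Y\Psi$ can be computed in time polynomial in the input size, $\kappa$ and $1/\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
For a list of scenarios $\omega$ with probabilities $p_\omega$, minimize $\sum_{k,\omega}w_kp_\omega y_{k,\omega}$ subject to $x\in X$ and $y_{k,\omega}\geq T_{\ell,f}(x)(\omega)$ for all $k$, $\omega$, $f\in F_k$ and $\ell\in\cL_f$. This linear program has polynomial size, and its value is $\Phi^*$.

For the other cases, observe that $\Phi$ has the form \eqref{eq:Psi}. The indices are the triples $e=(\ell,g,f)$, and $\xi_e=w_kV_g/b_\ell$ when $f\in F_k$. A block collects the triples with a given pair $(\ell,f)$, and it belongs to $\mathcal B_k$ if $f\in F_k$. Case (b) gives condition (i) of Lemma~\ref{lem:sgd}. Case (a) is a special case of (b), since under independence size-biasing changes only the marginal of $V_g$. Case (c) gives condition (ii) with $\kappa=1+\eta^2$. Apply Lemma~\ref{lem:sgd} with $\varepsilon/4$, using samples independent of the volumes to be scheduled. Theorem~\ref{thm:main} and Lemma~\ref{lem:relax} then give the claim.
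\end{proof}

\section{Policies based on attained service}
\label{sec:rank}

In the experiments of \cite{BP}, round robin can outperform priority scheduling when volumes are highly variable. Section~\ref{sec:rankdef} defines a class that contains both $\cR$ and round robin. Section~\ref{sec:staged} extends our guarantee to that class.

\subsection{Rank-bounded policies}
\label{sec:rankdef}

We describe priorities by rank functions of attained service, as in the SOAP framework for single-server queues \cite{SOAP}. For each port $\ell$ and each $f\in F^\ell$, let $\rho_{\ell,f}:(0,\infty)\to\mathbb R$ be a nondecreasing function that does not depend on the volumes. Define
\begin{equation}
W_{\ell,f}=\frac1{b_\ell}\sum_{g\in F^\ell}\int_0^{V_g}\mathbf 1\big\{\rho_{\ell,g}(s)\leq\rho_{\ell,f}(V_f)\big\}\,ds .
\label{eq:W}
\end{equation}
This is the time that port $\ell$ needs to send all data ranked no later than the end of $f$. A policy is \emph{rank-bounded} if, for some such functions, $C_k\geq W_{\ell,f}$ holds almost surely for all $k$, $f\in F_k$ and $\ell\in\cL_f$. Let $C^{RB}$ be the infimum of the costs of rank-bounded policies. Constant, distinct ranks show that every policy in $\cR$ is rank-bounded, so $C^{RB}\leq C^{OPT}$.

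\begin{lemma}
\label{lem:rr}
Fix numbers $u_f>0$, and let $\nu_\ell(t)$ be the sum of $u_g$ over the flows $g\in F^\ell$ unfinished at time $t$. The weighted round-robin policy $r_f(t)=\min_{\ell\in\cL_f}b_\ell u_f/\nu_\ell(t)$ is rank-bounded.
\end{lemma}
\begin{proof}
Take $\rho_{\ell,g}(s)=s/u_g$. Fix $f$ and $\ell\in\cL_f$, and put $\tau(t)=\int_0^tb_\ell/\nu_\ell(s)\,ds$ for $t\leq c_f$. By time $t$, a flow $g\in F^\ell$ has sent at most $u_g\tau(t)$. At time $\min\{c_g,c_f\}$ one of $g$ and $f$ is complete, so
\[
\tau(\min\{c_g,c_f\})\geq\min\{V_g/u_g,\ V_f/u_f\}.
\]
It follows that
\[
b_\ell c_f=\int_0^{c_f}\nu_\ell(t)\tau'(t)\,dt
=\sum_{g\in F^\ell}u_g\,\tau(\min\{c_g,c_f\})
\geq\sum_{g\in F^\ell}\min\Big\{V_g,\frac{u_gV_f}{u_f}\Big\}
=b_\ell W_{\ell,f}.\qedhere
\]
\end{proof}

The round-robin policy of \cite{BP} is the case where $u_f=1$ for all $f$.

\subsection{Performance guarantees for the staged policy}
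\label{sec:staged}

Let $0=v_0<v_1<\cdots<v_H$ and $\lambda\geq1$, and assume that almost surely
\begin{equation}
V_f\in\bigcup_{h=1}^H[v_h/\lambda,\ v_h]\qquad\text{for all }f\in F.
\label{eq:grid}
\end{equation}
For finitely supported volumes we can list all possible values and take $\lambda=1$. For volumes in $[v_{min},v_{max}]$ with $v_{min}>0$, a geometric grid gives $\lambda=1+\varepsilon$ with $H=O(1+\varepsilon^{-1}\log(v_{max}/v_{min}))$. Let $h_f$ be the least $h$ with $V_f\leq v_h$. By \eqref{eq:grid},
\begin{equation}
v_{h_f}/\lambda\leq V_f\leq v_{h_f}.
\label{eq:round}
\end{equation}

An unfinished flow is in \emph{stage} $i$ when its attained service lies in $[v_{i-1},v_i)$. A \emph{piece} is a pair $(g,i)$ formed by a flow and a stage. Let $X^+$ be the polytope of families $(x^\ell_{a,a'})$, indexed by a port and two pieces of flows on that port, that satisfy \eqref{eq:X} with pieces in place of flows, together with
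\begin{equation}
x^\ell_{a,(f,h)}\leq x^\ell_{a,(f,h+1)}\qquad\text{for all }\ell,\ a,\ f\text{ and }h<H.
\label{eq:mono}
\end{equation}
For $x\in X^+$, put
\[
T^+_{\ell,f}(x)=\frac1{b_\ell}\sum_{g\in F^\ell}\sum_{i=1}^{h_g}(v_i-v_{i-1})\,x^\ell_{(g,i),(f,h_f)},
\]
and define $\Phi^+$ like $\Phi$, with $T^+$ in place of $T$. The \emph{staged policy} with input $x$ is Algorithm~\ref{alg:policy} with two changes. It uses, as $x^\ell_{gf}$, the entry for the current pieces of $g$ and $f$. It also recomputes the rates whenever a flow changes stage. This policy is nonanticipative and computes rates at most $NH$ times.

\begin{theorem}
\label{thm:rank}
Assume \eqref{eq:grid}. If $x$ minimizes $\Phi^+$ on $X^+$, then the staged policy has cost at most $4\lambda\,C^{RB}$. Such an $x$ can be computed in polynomial time when the law of $(h_f)_{f\in F}$ is given as a list of scenarios. When the $h_f$ are independent with listed laws, expected cost at most $(4+\varepsilon)\lambda\,C^{RB}$ is achieved in randomized time polynomial in the input size and $1/\varepsilon$.
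\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $x\in X^+$, and let $i_g(t)$ be the stage of an unfinished flow $g$ at time $t$. The entries for the current pieces satisfy \eqref{eq:X} on the set $A(t)$ of unfinished flows, which is all that Lemma~\ref{lem:rates} uses. For $t<c_f$ we have $i_f(t)\leq h_f$, so \eqref{eq:lcp} and \eqref{eq:mono} give
\[
\frac12\leq\sum_{\ell\in\cL_f}\frac1{b_\ell}\sum_{g\in A(t)\cap F^\ell}x^\ell_{(g,i_g(t)),(f,h_f)}\,r_g(t).
\]
Flow $g$ sends at most $v_i-v_{i-1}$ in stage $i$ and never enters a stage beyond $h_g$. Integration gives $c_f\leq2\sum_{\ell\in\cL_f}T^+_{\ell,f}(x)$. Hence the cost is at most $4\Phi^+(x)$.

\emph{Lower bound.} Take a rank-bounded policy and its rank functions. On each port $\ell$, sort the pieces $(g,i)$ by increasing $\rho_{\ell,g}(v_i/\lambda)$, breaking ties first by increasing $i$ and then arbitrarily. Let $x^\ell_{a,a'}=\mathbf 1\{a\preceq a'\}$. The pieces of each flow appear in stage order, so $x\in X^+$.

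Fix a realization satisfying \eqref{eq:round}, and flows $f,g\in F^\ell$. If no $i\leq h_g$ satisfies $(g,i)\preceq(f,h_f)$, then $g$ contributes nothing to $T^+_{\ell,f}(x)$. Otherwise let $i$ be the largest such index. Then $g$ contributes $v_i/b_\ell$. By \eqref{eq:round} and the monotonicity of the ranks,
\[
v_i/\lambda\leq V_g
\qquad\text{and}\qquad
\rho_{\ell,g}(v_i/\lambda)\leq\rho_{\ell,f}(v_{h_f}/\lambda)\leq\rho_{\ell,f}(V_f).
\]
So the integral for $g$ in \eqref{eq:W} is at least $v_i/\lambda$. Summing over $g$ gives $T^+_{\ell,f}(x)\leq\lambda W_{\ell,f}$. Thus $\Phi^+(x)$ is at most $\lambda$ times the cost of the policy, and $\min_{X^+}\Phi^+\leq\lambda\,C^{RB}$.

\emph{Computation.} The function $\Phi^+$ depends only on the law of $(h_f)_{f\in F}$. For a list of scenarios it is minimized by a linear program, as in Theorem~\ref{thm:compute}. It also has the form \eqref{eq:Psi}, with one block for each pair $(\ell,f)$, indices $e=(\ell,(g,i),(f,h))$, and
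\[
\xi_e=\frac{w_k}{b_\ell}(v_i-v_{i-1})\,\mathbf 1\{h_g\geq i,\ h_f=h\}\qquad(f\in F_k).
\]
Under independence, $m_e$ is computed from at most two marginals. The law $(\xi_e/m_e)\,d\mathbb P$ is obtained by conditioning those marginals on the displayed event. Lemma~\ref{lem:sgd}(i) therefore applies, with $(h_f)_{f\in F}$ in place of $V$ and accuracy $\varepsilon/4$.
\end{proof}

\section{Bounds for priority policies}
\label{sec:priority}

\subsection{Matching lower bound for Sincronia with expected volumes}

The policy of \cite{BP} builds a priority order from last to first. At each step it takes a port of largest expected load among the remaining coflows. It places last a coflow that minimizes the ratio of current weight to expected processing time on that port. It then lowers the weight of each remaining coflow by this minimum ratio times that coflow's expected processing time on the port. The next result shows that the order $\sqrt L$ in the bound of \cite{BP} is tight for this policy.

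\begin{proposition}
\label{prop:lower}
For every integer $s\geq2$, there is an instance with $L=4s^2$ ports, independent volumes and $\sigma_{max}=\mu_{min}=1$ on which this policy has cost at least $\frac{\sqrt L}{20}\,C^{OPT}$.
\end{proposition}
\begin{proof}
Let $q=s^2$, and take $2q$ disjoint ingress--egress pairs of unit capacity. Coflow $0$ has weight $w_0=q+\frac12$ and a flow of volume $1$ on each pair. Each pair also carries a single-flow coflow of weight $1$. Its volume is $1+s$ with probability $1/(q+1)$ and $1-1/s$ otherwise, so it has mean $1$ and variance $1$.

Each of the first $q$ steps selects a port of expected load $2$, places the single-flow coflow of that port last, and lowers the weight of coflow $0$ by $1$. That weight is then $1/2$, so step $q+1$ selects coflow $0$. Hence $q$ single-flow coflows have priority over it. At least one of them has volume $1+s$ with probability $1-(1+1/q)^{-q}\geq1/2$. The cost is therefore at least $w_0s/2$.

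Serving coflow $0$ first on every pair is order-based and costs $w_0+4q\leq5w_0$. The ratio is at least $s/10=\sqrt L/20$.
\end{proof}

\subsection{Upper bound against a common completion order}

Let $\cR^0\subseteq\cR$ be the class of policies under which all coflows complete in one order that does not depend on the volumes. Against this smaller class, a priority order is enough. It comes from the primal-dual algorithm of \cite{MQSSU,Sincronia}, with the bottleneck port chosen separately in each realization.

\begin{proposition}
\label{prop:static}
For every joint distribution with finite means, there is a priority order on the coflows whose greedy rate allocation costs at most $4$ times as much as any policy in $\cR^0$. For a list of scenarios, this order can be computed in polynomial time.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\section{Concluding remarks}
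\label{sec:conclusion}

Against order-based policies, the ratio $4$ that \sincronia{} achieves for known volumes remains achievable for arbitrarily dependent random volumes with finite means. The reason is that a fractional order can be executed without knowing the volumes, with a bound that holds in every realization.

Several questions remain. For lists of scenarios, the best polynomial-time ratio against $\cR$ lies between $2$ and $4$ unless $\mathrm P=\mathrm{NP}$, and we do not know its value. Our lower bounds on the cost do not cover all nonanticipative policies, and we do not know whether a constant ratio against all of them can be achieved efficiently under arbitrary dependence. We have also not evaluated the policies numerically. A comparison on the traces used in \cite{BP} would be a natural next step.

\appendix

\section{Proof of Lemma~\ref{lem:sgd}}
\label{app:sgd}

We use the projected stochastic subgradient method (see \cite{NJLS}). A change of variables makes the number of iterations independent of the magnitudes of the weights and volumes.

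\begin{proof}
If $m_e=0$, then $\xi_e=0$ almost surely and $x_e$ does not affect $\Psi$. For the other indices, put $z_e=m_ex_e$. Let $Z$ be the image of $Y$ under this map. We regard $\Psi$ as a convex function on $Z$, with minimizer $z^*$ and minimum $\Psi^*$. The maximum of at most $2N$ nonnegative numbers lies between their sum divided by $2N$ and their sum. Hence
\[
\Psi(z)\leq\|z\|_1\leq2N\,\Psi(z)\qquad(z\in Z).
\]
By linear programming, find $z^1\in Z$ minimizing $\|z\|_1$, and let $U=\|z^1\|_1$. If $U=0$, then $z^1$ is optimal, so assume $U>0$. Since $z^1$ and $z^*$ are nonnegative,
\begin{equation}
\Psi^*\leq U\leq\|z^*\|_1\leq2N\Psi^*,
\qquad
\|z^1-z^*\|_2^2\leq\|z^1\|_1^2+\|z^*\|_1^2\leq8N^2(\Psi^*)^2 .
\label{eq:start}
\end{equation}

Given $z\in Z$ and a realization of $V$, select in each group a block attaining the maximum in \eqref{eq:Psi}, using a fixed rule for ties. Let $J_e$ be $1$ if $e$ lies in a selected block and $0$ otherwise, and put $\gamma_e=\E[\xi_eJ_e]/m_e$. Then $\langle\gamma,z\rangle=\Psi(z)$ and $\langle\gamma,z^*\rangle\leq\Psi^*$, so
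\begin{equation}
\langle\gamma,z-z^*\rangle\geq\Psi(z)-\Psi^* .
\label{eq:subgradient}
\end{equation}
Under (i), let $G_e$ be the value of $J_e$ at a sample from $(\xi_e/m_e)\,d\mathbb P$. Under (ii), let $G_e$ be the value of $\xi_eJ_e/m_e$ at a sample of $V$. In both cases $\E[G]=\gamma$ and $\E\|G\|_2^2\leq K$, where $K=\kappa|I|$.

Set
\[
\theta=\frac{\varepsilon U}{2NK},\qquad S=\Big\lceil\frac{16N^3K}{\varepsilon^2}\Big\rceil .
\]
For $t=1,\ldots,S$, compute $G^t$ at $z^t$ from fresh samples, and let $z^{t+1}$ be the Euclidean projection of $z^t-\theta G^t$ onto $Z$. Projection does not increase the distance to $z^*$. Conditioning on $z^t$ and using \eqref{eq:subgradient}, we obtain
\[
\E\|z^{t+1}-z^*\|_2^2\leq\E\|z^t-z^*\|_2^2-2\theta\big(\E[\Psi(z^t)]-\Psi^*\big)+\theta^2K .
\]
Let $\bar z=S^{-1}\sum_{t=1}^Sz^t$. Summing over $t$, and using convexity and \eqref{eq:start}, gives
\[
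\E[\Psi(\bar z)]-\Psi^*
\leq\frac{4N^2(\Psi^*)^2}{\theta S}+\frac{\theta K}2
=\frac{8N^3K(\Psi^*)^2}{\varepsilon US}+\frac{\varepsilon U}{4N}
\leq\varepsilon\Psi^* .
\]
Return a preimage $\bar x\in Y$ of $\bar z$.

Each projection is computed by a convex quadratic program over $Y$ \cite{KTK}. It coincides with the projection onto the affine hull of some face of $Z$, which is a rational affine map of polynomial encoding length. So the length of a common denominator of the iterate grows by at most a polynomial amount per step. Since $Z$ is bounded, the whole computation takes polynomial time.
\end{proof}

\section{Proof of Proposition~\ref{prop:static}}
\label{app:static}

\begin{proof}
Let $P_{\ell,k}=b_\ell^{-1}\sum_{f\in F_k\cap F^\ell}V_f$. Start with $S_n=\cC$ and with residual weights equal to the $w_k$. For $t=n,\ldots,1$, let $\beta_t$ be the random port maximizing $\sum_{k\in S_t}P_{\ell,k}$, with a fixed rule for ties. Put
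\[
a^t_k=\E[P_{\beta_t,k}]\quad(k\in S_t),
\qquad
M_t=\sum_{k\in S_t}a^t_k=\E\Big[\max_\ell\sum_{k\in S_t}P_{\ell,k}\Big].
\]
Among the $k\in S_t$ with $a^t_k>0$, let $\pi(t)$ minimize the residual weight divided by $a^t_k$, and let $y_t$ be this minimum. Subtract $y_ta^t_k$ from the residual weight of each $k\in S_t$, and set $S_{t-1}=S_t\setminus\{\pi(t)\}$. For a list of scenarios, these steps take polynomial time. Residual weights stay nonnegative, and a coflow is removed with residual weight zero. Hence $y_t\geq0$ and $w_k=\sum_{t:k\in S_t}y_ta^t_k$. The cost of any policy therefore equals
\begin{equation}
\sum_{t=1}^ny_t\sum_{k\in S_t}a^t_k\,\E[C_k].
\label{eq:decompose}
\end{equation}

The greedy allocation scans the unfinished flows of $\pi(1),\pi(2),\ldots$ in turn, and gives each the largest rate that the remaining capacities allow. While a flow of a coflow in $S_t$ is unfinished, one of its two ports is thus saturated by flows of coflows in $S_t$. Port $\ell$ can be saturated in this way for a total time of at most $\sum_{j\in S_t}P_{\ell,j}$. Hence $\E[C_k]\leq2M_t$ for all $k\in S_t$. By \eqref{eq:decompose}, the greedy allocation costs at most $2\sum_ty_tM_t^2$.

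Now take a policy in $\cR^0$, with completion order $\prec$. For $k\in S_t$, almost surely $C_k\geq\sum_{j\in S_t,\,j\preceq k}P_{\ell,j}$ for every port $\ell$, and in particular for $\ell=\beta_t$. Consequently,
\[
\sum_{k\in S_t}a^t_k\,\E[C_k]\geq\sum_{j,k\in S_t,\ j\preceq k}a^t_ja^t_k\geq\frac12M_t^2 .
\]
By \eqref{eq:decompose}, this policy costs at least $\frac12\sum_ty_tM_t^2$, which gives the ratio $4$.
\end{proof}

\end{document}
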